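\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\def\>{\rangle}
\def\<{\langle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Distributed Compression of Identically Prepared States\\ with Square-Root Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two or more laboratories share $n$ copies of a completely unknown quantum state, and a receiver has to rebuild the whole $n$-copy state. We show that, for fixed finite dimensions and fixed trace-distance error, $\Theta(\sqrt n)$ qubits of two-way communication are necessary and sufficient. With one-way communication and vanishing error, no sender can achieve a better rate than by sending everything. For every smooth connected family of full-rank states, an explicit criterion decides between two cases: either $O(\log n)$ qubits sent one way suffice, or the cost at small error is $\Theta(\sqrt n)$ with interaction and $\Theta(n)$ without it.
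\end{abstract}

\maketitle

\noindent{\it Introduction.} A long sequence of identically prepared systems occupies a large Hilbert space, but says little about the state in which it was prepared. For this reason, $n$ copies of an unknown state can be stored in $O(\log n)$ qubits and restored later. The storage starts with a joint operation on the copies. In many situations, however, nobody has access to even one complete copy: a source may deliver entangled pairs to two laboratories, or the sensors of a network may each hold one part of a common probe. The unknown parameters are then partly hidden in correlations between distant systems. How many qubits have to be communicated before a receiver can rebuild the $n$-copy state?

For a single sender holding complete copies, the problem is well understood. After the first protocols for pure states \cite{plesch} and mixed states \cite{yce}, Yang, Chiribella, and Hayashi found the optimal leading-order memory for qubits \cite{ych}. Generic families in finite dimension need $\frac12\log n$ bits or qubits per parameter \cite{ybch}. For a known spectrum with distinct positive eigenvalues, even the additive constant has been determined \cite{hmwy}. These protocols cannot simply be run in each laboratory. They erase the order of the systems, and with it the information about which systems belong to the same copy.

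For shared sources, the standard tools are Slepian-Wolf coding \cite{sw} and state merging \cite{merging}. They also preserve the individual data or the purification, and their cost is in general linear in $n$. Inference with limited communication has been studied for particular tasks, both classical \cite{han} and quantum \cite{distributed}. Classically, estimating a single correlation to the accuracy $1/\sqrt n$ of the full sample already takes $\Omega(n)$ bits, even with interaction \cite{hadar}. Quantum communication gives quadratic savings for certain functions of classical strings \cite{bcw,aa}. To our knowledge, no sublinear protocol was known for transferring $n$ copies of an arbitrary shared state.

This Letter gives such a protocol and proves that its scaling with $n$ is optimal. Let the state $\rho$ live on $A_0\otimes A_1\otimes\dots\otimes A_k$, with local dimensions $d_i$ and total dimension $D$. The receiver holds the $n$ systems $A_0$, which may be trivial. Sender $i\in\{1,\dots,k\}$ holds the $n$ systems $A_i$, with $d_i\ge2$. A protocol consists of arbitrary local operations and of transmissions made on a fixed schedule. Its \emph{cost} is the total number of qubits transmitted, a classical bit counting as a qubit. It is \emph{one-way} if every sender sends one message to the receiver and receives nothing. If $\Lambda$ is the channel from the $n$ input copies to the receiver's output, the error on a family $\mathsf S$ is
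\begin{align}
\epsilon=\sup_{\rho\in\mathsf S}\frac12\left\|\Lambda(\rho^{\otimes n})-\rho^{\otimes n}\right\|_1 .
\end{align}
As in Ref.~\cite{ych}, a purification need not be preserved, and the family of all states is called the \emph{full model}. Our protocols use no prior entanglement. Our lower bounds hold even if the parties also share an arbitrary finite-dimensional state independent of $\rho$.

\begin{thm}\label{thm:full}
Consider the full model, with at least two of the dimensions $d_0,\dots,d_k$ larger than one, and let $0<\epsilon<1$.
\begin{itemize}
\item[(a)] For every $n$ there is a protocol with error at most $\epsilon$ and cost at most $C(D/\epsilon)^{\nu}\sqrt n$, where $C$ and $\nu$ are absolute constants.
\item[(b)] For fixed dimensions and fixed $\epsilon$, every protocol with error at most $\epsilon$ has cost $\Omega(\sqrt n)$.
\item[(c)] In a one-way protocol with $n\ge D$ and error at most $\epsilon$, each sender $i$ transmits at least $[1-\eta(\epsilon)]\,n\log d_i$ qubits, where $\eta(\epsilon)\to0$ as $\epsilon\to0$.
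\end{itemize}
\end{thm}

Since the receiver obtains the state itself, one protocol serves every subsequent task. In fixed dimension, a network can reproduce the statistics of \emph{any} collective measurement on $\rho^{\otimes n}$, within total variation $\epsilon$, using $O(\sqrt n)$ qubits and no additional copies. The measurement may be chosen after the communication is over. The receiver may also run any of the single-sender protocols and store the state in $O(\log n)$ qubits.

Prior knowledge of the state can restore the logarithmic cost. For full-rank states we determine exactly when it does.

\begin{thm}\label{thm:family}
Let $\{\rho_\theta\}$ be a continuously differentiable family of full-rank states, with $\theta$ in a connected open subset of a Euclidean space.
\begin{itemize}
\item[(i)] If $\rho_\theta^{it}\rho_{\theta'}^{-it}$ is a tensor product of unitaries on $A_0,\dots,A_k$ for all $\theta,\theta'$ and all real $t$, there is a one-way protocol with zero error and cost $O(\log n)$.
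\item[(ii)] Otherwise there is an $\epsilon_0>0$, depending on the family, such that for every fixed error $\epsilon\in(0,\epsilon_0]$ the minimum cost is $\Theta(\sqrt n)$ and the minimum one-way cost is $\Theta(n)$.
\end{itemize}
\end{thm}

\noindent{\it Compression protocol for arbitrary shared states.} Let $G=\mathsf U(D)$, with normalized Haar measure. Schur-Weyl duality gives
\begin{align}\label{schur}
\rho^{\otimes n}\simeq\bigoplus_\lambda q_\lambda\,\rho_\lambda\otimes\frac{I_{m_\lambda}}{m_\lambda},
\end{align}
where $\{q_\lambda\}$ is a probability distribution, $\rho_\lambda$ is a state on an irreducible space $\mathcal R_\lambda$ of $G$, and $m_\lambda$ is its multiplicity. The blocks $q_\lambda\rho_\lambda$ can be extracted by generalized phase estimation \cite{harrow}: one prepares a memory $L^2(G)$ in the uniform superposition and applies $g^{\otimes n}$ to the copies, controlled on the value $g$ of the memory. In our setting $g$ acts across the laboratories, and applying it copy by copy has linear cost. We avoid this cost with two ingredients.

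The first is that small rotations are enough. Given an estimate $\sigma$ of $\rho$ and a width $r>0$, define
\begin{align}
\ell(g)=\sqrt{2-2|\Tr[\sigma g]|},\qquad f(g)\propto e^{-\ell(g)/r},\qquad \int f(g)^2\,\dd g=1 .
\end{align}
Let $\map E_{\sigma,r}$ be the channel that prepares the memory in the state $f$, applies the controlled $g^{\otimes n}$, and discards the $n$ copies. For the decoding, write $L^2(G)=\bigoplus_\lambda\mathcal R_\lambda^*\otimes\mathcal R_\lambda$, with right translations acting on the second factors. The channel $\map D$ measures $\lambda$, discards $\mathcal R_\lambda^*$, appends $I_{m_\lambda}/m_\lambda$, and inverts the Schur transform. If $\lambda$ does not occur in $(\mathbb C^D)^{\otimes n}$, it outputs a fixed state. Let $b(\rho,\sigma)$ be the Bures distance, that is, the minimum norm distance between purifications.

\begin{lemma}\label{lem:local}
For all states $\rho,\sigma$, all $n\ge1$, and all $r>0$,
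\begin{align}\label{local}
\frac12\left\|\map D\circ\map E_{\sigma,r}(\rho^{\otimes n})-\rho^{\otimes n}\right\|_1\le\frac{\sqrt2}{r}\left[\frac{3D}{\sqrt n}+2b(\rho,\sigma)\right].
\end{align}
Moreover, $\left(\int f^2\ell^2\,\dd g\right)^{1/2}\le C_1D^3r$ for an absolute constant $C_1$.
\end{lemma}

The bound is uniform in the rank and the spectrum. Localizing $f$ has the effect of coupling the copies to an auxiliary representation, which shifts the label $\lambda$. The lemma says that the shift is harmless, as is the change of angular momentum in the qubit protocol of Ref.~\cite{ych}.

The second ingredient is that small rotations are cheap. Let $X(g)$ be a bounded measurable family of Hermitian matrices on $\mathbb C^D$, known to the receiver. Let $X_j$ act as $X(g)$ on copy $j$, controlled on his memory, and put $X_S=\sum_{j\in S}X_j$.

\begin{lemma}\label{lem:remote}
Let $\Gamma\ge1$ and $0<\epsilon<1$. There is a protocol of cost $O(\Gamma^6\epsilon^{-7}\sqrt n\log D)$ that applies $\exp(i\sum_jX_j)$, with error at most $\epsilon$ in norm, to every unit vector $\Phi$ of the memory, the copies, and a reference system satisfying
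\begin{align}\label{small}
\|X_S\Phi\|\le\Gamma\sqrt{|S|/n}\qquad\text{for all }S\subseteq\{1,\dots,n\}.
\end{align}
The schedule and the senders' operations do not depend on $X$.
\end{lemma}

The proof uses a quantum walk on a binary tree whose leaves are the copies. In each step the senders lend the receiver a single copy, selected in superposition. With these ingredients, the protocol for Theorem~\ref{thm:full}(a) is recursive:
\begin{itemize}
\item {\it Encoder.} Transfer a small fraction of the copies, $m$ in number, by the same protocol with a smaller error. The receiver measures them and obtains an estimate $\sigma$. He prepares his memory in the state $f$, with $r$ of order $1/\sqrt n$. The parties apply the controlled $g^{\otimes(n-m)}$ to the remaining copies by Lemma~\ref{lem:remote}, and discard those copies.
\item {\it Decoder.} The receiver applies $\map D$ to his memory and obtains $n-m$ copies. He replaces the $m$ measured copies by approximate cloning.
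\end{itemize}
Spending a few copies on an estimate and making up for them afterwards is an idea of Ref.~\cite{ybch}. The error and the cost are analyzed in the Appendix.

\medskip
\noindent{\it Optimality for the full model.} A protocol with little communication cannot notice a small change in the correlations. Fix a sender $i$, and call
\begin{align}\label{Z}
Z=(P_+-P_-)\otimes(Q_+-Q_-)
\end{align}
an \emph{elementary correlation} if $P_\pm$ are mutually orthogonal rank-one projectors on $A_i$ and $Q_\pm$ are mutually orthogonal rank-one projectors on the rest of one copy.

\begin{lemma}\label{lem:blind}
Let $\rho\ge\kappa I$ with $\kappa>0$, let $Z$ be an elementary correlation, and let $|s|\le\kappa/2$. Every protocol of cost $c$ satisfies
\begin{align}
\frac12\left\|\Lambda\left((\rho+sZ)^{\otimes n}\right)-\Lambda(\rho^{\otimes n})\right\|_1\le\frac{|s|}{\kappa}\times
\begin{cases}32(c+1)&\text{in general,}\\ 8\sqrt c&\text{if it is one-way.}\end{cases}
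\end{align}
\end{lemma}

The input states become distinguishable when $s$ is of order $1/\sqrt n$. A faithful protocol therefore needs $c=\Omega(\sqrt n)$, or $c=\Omega(n)$ if it is one-way. The exact rate in Theorem~\ref{thm:full}(c) needs a further argument: a sender who preserves all the correlations without feedback must keep almost all her systems individually recoverable.

\medskip
\noindent{\it Compression protocol for families of full-rank states.} Part (i) of Theorem~\ref{thm:family} follows from Petz's sufficiency theorem \cite{petz}. In finite dimension it says the following. If the states $\omega_\theta$ have full rank and all the unitaries $\omega_\theta^{it}\omega_{\theta'}^{-it}$ belong to a unital $*$-subalgebra, then one channel recovers every $\omega_\theta$ from its restriction to that subalgebra.

Take $\omega_\theta=\rho_\theta^{\otimes n}$ and the algebra spanned by the operators $(g_0\otimes\dots\otimes g_k)^{\otimes n}$, with $g_i\in\mathsf U(d_i)$. Under the hypothesis of (i), Petz's theorem applies. To produce the restriction, each party performs the Schur transform on her own systems, measures $\lambda$, and discards the multiplicity space. What remains has dimension polynomial in $n$ and is sent to the receiver. This proves (i).

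\medskip
\noindent{\it Optimality for families of full-rank states.} The upper bounds in part (ii) are given by Theorem~\ref{thm:full}(a) and by sending everything. For the lower bounds, Lemma~\ref{lem:blind} alone is not enough, because $\rho+sZ$ need not belong to the family. We combine it with an asymptotic converse to Petz's criterion.

\begin{lemma}\label{lem:rigid}
Let $\alpha_n,\beta_n$ be full-rank states on finite-dimensional spaces, with $\Tr[\alpha_n^2\beta_n^{-1}]$ and $\Tr[\beta_n^2\alpha_n^{-1}]$ bounded. Let $\Lambda_n$ be channels with $\|\Lambda_n(\alpha_n)-\alpha_n\|_1\to0$ and $\|\Lambda_n(\beta_n)-\beta_n\|_1\to0$. Then, for every real $t$, the unitaries $U_n=\alpha_n^{it}\beta_n^{-it}$ satisfy
\begin{align}
\left\|[\Lambda_n^\dag(U_n)-U_n]\,\beta_n^{1/2}\right\|_2\to0 ,
\end{align}
where $\Lambda_n^\dag$ is the adjoint map and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.
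\end{lemma}

A faithful protocol thus preserves the mean value of $U_n$ also on nearby states outside the family. In case (ii), some elementary correlation changes that mean value, and Lemma~\ref{lem:blind} applies.

For example, let two laboratories hold one qubit each. Gibbs states with a known Heisenberg coupling and an unknown uniform magnetic field belong to case (i), because the field commutes with the coupling. The states $\rho_\theta\propto\exp(\sigma_z\otimes\sigma_z+\theta\,\sigma_x\otimes I)$, $\theta\in\mathbb R$, belong to case (ii), because the derivative of $\rho_\theta^{it}\rho_0^{-it}$ at $\theta=0$ has a $\sigma_y\otimes\sigma_z$ component for $t\notin\pi\mathbb Z$. Hence an unknown field on a single site can already force the cost $\Theta(\sqrt n)$.

\medskip
\noindent{\it Conclusion.} In fixed dimension and at fixed error, $\Theta(\sqrt n)$ qubits are needed to bring $n$ shared copies of an unknown state into one laboratory. The saving over direct transmission requires interaction. Our constants are large and have not been optimized, and we have not bounded the local computation. It remains open to find the optimal dependence on $D$ and $\epsilon$, and to extend the classification of Theorem~\ref{thm:family} to families without full rank.

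\appendix

\section{Proof of Lemma \ref{lem:local}.}

Choose purifications $\psi,\phi\in\mathbb C^D\otimes\mathbb C^D$ of $\rho,\sigma$ with $\|\psi-\phi\|=b:=b(\rho,\sigma)$, and let $G$ act on the first factor. The function $\dist(v,v')=\min_{|z|=1}\|zv-v'\|$ is a unitarily invariant metric on rays, and $\ell(g)=\dist(g\phi,\phi)$. Hence
\begin{align}
\ell(h^{-1})=\ell(h),\qquad|\ell(gh)-\ell(g)|\le\ell(h),\qquad\ell(h)\le\dist(h\psi,\psi)+2b .
\end{align}
Let $(T_hf)(g)=f(gh)$ be the right translation. Since $|f(gh)-f(g)|\le r^{-1}\ell(h)\max\{f(g),f(gh)\}$, we have
\begin{align}\label{folner}
\|T_hf-f\|\le\sqrt2\,\ell(h)/r .
\end{align}

Let $\omega$ be a state on $L^2(G)$, and let $\omega_\lambda$ be its $\lambda$-th diagonal block with $\mathcal R_\lambda^*$ traced out. By Schur orthogonality, the function $h\mapsto\Tr[\omega T_h]$ determines all the $\omega_\lambda$. Comparison with Eq.~(\ref{schur}) gives
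\begin{align}\label{decode}
\Tr[\omega T_h]=(\Tr[\rho h])^n\quad\forall h\in G\qquad\Longrightarrow\qquad\map D(\omega)=\rho^{\otimes n}.
\end{align}
We will show that the memory is close to a state with this property.

\subsection{A localized wave function.}

Let $\dd v$ be the uniform probability measure on unit vectors of $\mathbb C^{D^2}$, and let $N_n=\binom{n+D^2-1}{n}$. The operators $N_n|v\>\<v|^{\otimes n}\dd v$ form a measurement on the symmetric subspace \cite{hayashi}. As $\dist(v,\psi)^2\le2(1-|\<v|\psi\>|^2)$,
\begin{align}\label{tomo}
\int N_n|\<v|\psi\>|^{2n}\dist(v,\psi)^2\,\dd v\le2\left(1-\frac{N_n}{N_{n+1}}\right)\le\frac{2D^2}{n}.
\end{align}
Put $\delta_0=D/(10\sqrt n)$ and consider the open set
$\mathsf O=\{v:\dist(v,\psi)<\min_{g}\dist(gv,\psi)+\delta_0\}$,
which meets every orbit of $G$. The function
\begin{align*}
w(v)=1_{\mathsf O}(v)\Big/\int1_{\mathsf O}(gv)\,\dd g
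\end{align*}
is well defined and satisfies $\int w(hv)\,\dd h=1$ for every $v$. Define a function $\xi$ on $G$, with values in $L^2(\dd v)$, by
\begin{align*}
\xi(h)(v)=\sqrt{N_nw(v)}\;\<v|h\psi\>^n .
\end{align*}
Substituting $v=hv'$ and integrating first over $h$, we find
\begin{align}\label{char}
\<\xi|T_g\xi\>=\int N_n\<\psi|v'\>^n\<v'|g\psi\>^n\,\dd v'=(\Tr[\rho g])^n .
\end{align}
In particular, $\xi$ is a unit vector.

Under the density $|\xi(h)(hv')|^2$, the marginal of $v'$ is the distribution in Eq.~(\ref{tomo}). On the support of this density, $\dist(hv',\psi)\le\dist(v',\psi)+\delta_0$, and so $\dist(h\psi,\psi)\le2\dist(v',\psi)+\delta_0$. Minkowski's inequality yields
\begin{align}\label{conc}
\left(\int\|\xi(h)\|^2\ell(h)^2\,\dd h\right)^{1/2}\le\frac{2\sqrt2D}{\sqrt n}+\delta_0+2b\le\frac{3D}{\sqrt n}+2b .
\end{align}

\subsection{The error.}

The state $\map E_{\sigma,r}(\rho^{\otimes n})$ has integral kernel $f(g)f(g')(\Tr[\rho\,g'^{-1}g])^n$. Consider the two unit vectors
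\begin{align*}
F(g,h)=f(g)\,\xi(hg),\qquad F'(g,h)=f(h^{-1})\,\xi(hg),
\end{align*}
and their reduced states on the variable $g$. By Eq.~(\ref{char}), the reduced state of $F$ is $\map E_{\sigma,r}(\rho^{\otimes n})$. The reduced state $\omega$ of $F'$ satisfies $\Tr[\omega T_g]=\<\xi|T_g\xi\>$, by left invariance of the Haar measure. Thus $\map D(\omega)=\rho^{\otimes n}$ by Eq.~(\ref{decode}), and the error is at most $\|F-F'\|$. The change of variable $y=hg$, familiar from Fell's absorption principle, gives
\begin{align*}
\|F-F'\|^2=\int\|\xi(y)\|^2\,\|f-T_{y^{-1}}f\|^2\,\dd y .
\end{align*}
Equations (\ref{folner}) and (\ref{conc}) now prove Eq.~(\ref{local}).

\subsection{The size of the rotations.}

Let $V(t)$ be the Haar measure of $\{g:\ell(g)\le tr\}$. Among the points of the orbit $G\phi\subset\mathbb R^{2D^2}$ within norm distance $tr$ of $\phi$, choose a maximal $r$-separated set $\{g_j\phi\}$. Comparing Euclidean volumes shows that it has at most $(2t+1)^{2D^2}$ elements. Every $g$ with $\ell(g)\le tr$ satisfies $\ell(g_j^{-1}g)\le r$ for some $j$. Hence $V(t)\le(2t+1)^{2D^2}V(1)$, and
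\begin{align*}
\int f^2e^{\ell/r}\,\dd g=\frac{\int e^{-\ell/r}\,\dd g}{\int e^{-2\ell/r}\,\dd g}\le e^2\sum_{t=0}^\infty e^{-t}(2t+3)^{2D^2}\le e^{C'D^3}
\end{align*}
for an absolute constant $C'$. Under $f^2\dd g$, the event $\ell/r>C'D^3+x$ therefore has probability at most $e^{-x}$. Integrating this tail proves the second claim. \qed

\section{Proof of Lemma \ref{lem:remote}.}

We use a walk on an electric network as a transducer, in the sense of Belovs, Jeffery, and Yolcu \cite{transducer}. Following Aaronson and Ambainis \cite{aa}, the parties communicate the moves of the walker instead of its position, which saves a factor $\log n$.

\subsection{The walk.}

Put $q=\lceil(2\Gamma/\epsilon)^{3/2}\rceil$, and define
\begin{align*}
Y=\frac1{2q}\sum_jX_j,\qquad U=(1+iY)(1-iY)^{-1}=e^{2i\arctan Y}.
\end{align*}
For real $x$,
\begin{align*}
\left|e^{ix}-e^{2iq\arctan(x/2q)}\right|\le\min\left\{2,\frac{|x|^3}{12q^2}\right\}\le|x|\,q^{-2/3}.
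\end{align*}
By Eq.~(\ref{small}), $U^q\Phi$ is within $\Gamma q^{-2/3}\le\epsilon/2$ of the target. The $X_j$ commute, so every vector $U^j\Phi$ also satisfies Eq.~(\ref{small}). It is therefore enough to implement $U$ by a unitary protocol, with error $\epsilon/(2q)$ on such vectors.

Take a complete binary tree with $N$ leaves, where $N$ is a power of two and $n<N\le2n$. Set $X_j=0$ for $j>n$. Attach to the root an extra edge, the \emph{port}. For an edge $e$, let $S_e$ be the set of leaves below it, and put $Y_e=X_{S_e}/(2q)$. The port has weight $w_e=1$, and every other edge has weight $w_e=\Gamma\sqrt{|S_e|/n}$.

The walker has a basis state $|v,e\>$ for each vertex $v$ and each edge $e$ incident to it. One step $W$ consists of a coin followed by a shift.
\begin{itemize}
\item At an internal vertex $v$, the coin is $2|s_v\>\<s_v|-I$, where $|s_v\>$ is the unit vector proportional to $\sum_e\sqrt{w_e}\,|v,e\>$.
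\item At leaf $j$, with edge $e$, the coin applies the unitary $(w_e+iY_e)(w_e-iY_e)^{-1}$ to the memory and copy $j$.
\item The shift exchanges $|v,e\>$ and $|v',e\>$ for every edge $e=\{v,v'\}$, and fixes the state $|{\rm port}\>$.
\end{itemize}

Define $u=(1-iY)^{-1}\Phi$ and
\begin{align*}
a_e=\frac{(w_e-iY_e)u}{\sqrt{w_e}},\qquad b_e=\frac{(w_e+iY_e)u}{\sqrt{w_e}}.
\end{align*}
On the port, $a_e=\Phi$ and $b_e=U\Phi$. Let $\zeta$ be the vector with component $a_e$ at the lower end, and $b_e$ at the upper end, of every other edge. We claim that
\begin{align}\label{transduce}
W\big(|{\rm port}\>\Phi+\zeta\big)=|{\rm port}\>U\Phi+\zeta .
\end{align}
At an internal vertex with upper edge $0$ and lower edges $1,2$, the components are
\begin{align*}
(a_0,b_1,b_2)=(\sqrt{w_0},\sqrt{w_1},\sqrt{w_2})\,u+i\left(-\frac{Y_0}{\sqrt{w_0}},\frac{Y_1}{\sqrt{w_1}},\frac{Y_2}{\sqrt{w_2}}\right)u .
\end{align*}
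The second term is orthogonal to $|s_v\>$, since $Y_0=Y_1+Y_2$. The coin changes its sign and produces $(b_0,a_1,a_2)$. At a leaf, the coin turns $a_e$ into $b_e$. The shift then returns all components except the one on the port to their initial places. This proves Eq.~(\ref{transduce}).

For edges other than the port, $\|u\|\le1$ and $\|Y_eu\|\le\|X_{S_e}\Phi\|\le w_e$. Thus $\|a_e\|^2+\|b_e\|^2\le4w_e$, and summing over the levels gives
\begin{align}
\|\zeta\|^2\le\sum_{l\ge0}\frac N{2^l}\,4\Gamma\sqrt{\frac{2^l}n}\le28\,\Gamma\sqrt n .
\end{align}

Now add $K$ walker states $|1\>,\dots,|K\>$, called slots, on which $W$ acts trivially. Prepare their uniform superposition $|+\>$. For $j=1,\dots,K$, exchange slot $j$ with the port, apply $W$, and exchange them again. By Eq.~(\ref{transduce}), this unitary maps
\begin{align*}
|+\>\Phi+\zeta/\sqrt K\quad\longmapsto\quad|+\>U\Phi+\zeta/\sqrt K .
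\end{align*}
It therefore maps $|+\>\Phi$ to within $2\|\zeta\|/\sqrt K$ of $|+\>U\Phi$. The choice $K=\lceil448\,q^2\Gamma\sqrt n/\epsilon^2\rceil$ makes this error at most $\epsilon/(2q)$. The total number of steps is $qK=O(\Gamma^6\epsilon^{-7}\sqrt n)$.

\subsection{The communication.}

The receiver holds the walker. Each sender holds a coherent copy of its vertex $v$, the slots being regarded as located at the root. Preparing $|+\>$ and exchanging a slot with the port are then local operations.

For the coin, each sender swaps her $j$-th system into a blank register if her copy of $v$ is a leaf $j\le n$. She sends that register in every case. The receiver applies the coin and returns the registers, and the senders undo the swaps. Since the coin does not change $v$, the registers are blank again.

For the shift, there are five types of move: stay, go down to the left or right child, and go up from a left or right child. The type is determined by the walker's basis state before the shift, and also by its basis state after the shift. The receiver computes the type into three qubits and lends them to each sender in turn. For a given type the update of $v$ is injective, so the sender can perform it by a controlled permutation. The receiver then shifts his own register and erases the type.

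One step costs at most $2\sum_{i\ge1}(\lceil\log d_i\rceil+3)\le10\log D$ qubits. \qed

\section{Precision analysis for the full model.}

Here we prove Theorem~\ref{thm:full}(a). We use the random purification channel \cite{purification}: for every $m$, there is a channel that maps each $\rho^{\otimes m}$ to a mixture of states $|\psi\>\<\psi|^{\otimes m}$, where the $\psi\in\mathbb C^{D^2}$ are purifications of $\rho$. It has two known consequences.
\begin{itemize}
\item {\it Estimation} \cite{pstw}. Follow it by the measurement in Eq.~(\ref{tomo}), and let $\sigma$ be the reduced state of the outcome. Then $\E\,b(\rho,\sigma)^2\le2D^2/m$.
\item {\it Cloning} \cite{fgss}. Werner's cloner \cite{werner} turns $n-m$ copies of a pure state on $\mathbb C^{D^2}$ into $n$ copies with squared fidelity $N_{n-m}/N_n\ge1-D^2m/n$. Purifying, cloning, and discarding the purifying systems thus turns $\rho^{\otimes(n-m)}$ into $\rho^{\otimes n}$ within trace distance $D\sqrt{m/n}$.
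\end{itemize}

Set $\delta=c_0\epsilon^2/D^2$, where $c_0\le1/25$ will be fixed at the end. Call a quantity \emph{moderate} if it is at most a constant times $(D/\epsilon)^\nu$, where $\nu$ is absolute and the constant depends only on $c_0$. If $\delta n<1$, the senders transmit everything. This costs at most $2n\log D\le2\delta^{-1/2}\sqrt n\log D$, a moderate multiple of $\sqrt n$.

Otherwise, put
\begin{align*}
m=\lfloor\delta n\rfloor,\qquad n'=n-m,\qquad b_0=\sqrt{\frac{10D^2}{\epsilon m}},\qquad r=\frac{10}\epsilon\left(\frac{3D}{\sqrt{n'}}+2b_0\right).
\end{align*}
As $m\ge\delta n/2$ and $n'\ge n/2$, both $b_0\sqrt n$ and $r\sqrt n$ are moderate. The first $m$ copies are transferred recursively with error $\epsilon/5$ and then measured. By Markov's inequality, the estimate satisfies $b(\rho,\sigma)\le b_0$ except with probability $2\epsilon/5$. Fix such a $\sigma$, with purifications satisfying $\|\psi-\phi\|\le b_0$. The other $n'$ copies have not been touched.

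For each $g$, choose the phase $z(g)$ with $z(g)\Tr[\sigma g]\ge0$, taking $z(g)=1$ if the trace vanishes. Write $z(g)g=e^{iH(g)}$, with the spectrum of $H(g)$ in $(-\pi,\pi]$, and set
\begin{align*}
X(g)=H(g)-\Tr[\sigma H(g)]\,I .
\end{align*}
The controlled $g^{\otimes n'}$ equals $\exp(i\sum_jX_j)$ up to a phase depending on $g$, which the receiver applies himself.

We check condition (\ref{small}). Since $|x|\le2|e^{ix}-1|$ on $[-\pi,\pi]$, we have $\|X\phi\|\le\|H\phi\|\le2\ell(g)$. Also $\|X\|\le2\pi$ and $\<\phi|X|\phi\>=0$. With $a(g)=2\ell(g)+2\pi b_0$, it follows that
\begin{align*}
\|X\psi\|\le a(g),\qquad|\<\psi|X|\psi\>|\le b_0\big(\|X\psi\|+\|X\phi\|\big)\le2b_0\,a(g).
\end{align*}
For $\Phi=f\otimes\psi^{\otimes n'}$, expanding the square and using Lemma~\ref{lem:local} gives
\begin{align*}
\|X_S\Phi\|^2\le|S|\,(1+4n'b_0^2)\int f^2a^2\,\dd g\le|S|\,(1+4n'b_0^2)\,(2C_1D^3r+2\pi b_0)^2 .
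\end{align*}
Thus Eq.~(\ref{small}) holds for $n'$ copies, with a moderate $\Gamma$ that does not depend on $\rho$ or $\sigma$.

We apply Lemma~\ref{lem:remote} with error $\epsilon/5$. The decoding error (\ref{local}) is at most $\epsilon/5$ by the choice of $r$, and the cloning error is at most $D\sqrt\delta\le\epsilon/5$. Adding the probability of a bad estimate, the total error is at most $\epsilon$.

The cost $Q(n,\epsilon)$ obeys
\begin{align*}
Q(n,\epsilon)\le Q(m,\epsilon/5)+C_0(D/\epsilon)^\nu\sqrt n ,
\end{align*}
with the first term absent when $\delta n<1$. The exponent $\nu\ge1$ does not depend on $c_0$, so we may now fix $c_0=5^{-2\nu}/4$. Induction on $n$, for all $\epsilon$ at once, gives $Q(n,\epsilon)\le2C_0(D/\epsilon)^\nu\sqrt n$. Indeed, the induction hypothesis bounds the first term by $2C_0(5D/\epsilon)^\nu\sqrt{c_0n}=C_0(D/\epsilon)^\nu\sqrt n$. \qed

\section{Proof of Lemma \ref{lem:blind}.}

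Call sender $i$ Alice, and merge all other parties into Bob. Put $\tau_s=\rho+sZ$ and
\begin{align*}
\pi_\gamma=\frac14\sum_{x,y=\pm1}(1+\gamma xy)\,P_x\otimes Q_y=\pi_0+\frac\gamma4Z .
\end{align*}
For $|s|\le\kappa/2$ we have $\tau_s\ge\kappa I/2\ge\kappa\pi_0$. Hence $\tilde\tau_s=(\tau_s-\kappa\pi_0)/(1-\kappa)$ is a state, and
\begin{align*}
\tau_{s+\kappa\gamma/4}=\kappa\,\pi_\gamma+(1-\kappa)\,\tilde\tau_s .
\end{align*}
The $n$-th tensor power is a mixture, with weights independent of $\gamma$, of states having $\pi_\gamma$ on a set $J$ of positions and $\tilde\tau_s$ elsewhere.

Fix $s$, $J$, and an effect $0\le O\le I$ on the output. Regard the copies of $\tilde\tau_s$ as part of the state shared in advance. We obtain a protocol with classical inputs $x,y\in\{\pm1\}^J$, in which Bob accepts with some probability $p(x,y)$. Its average under $\pi_\gamma$ is
\begin{align*}
P(\gamma)=\sum_{S\subseteq J}\gamma^{|S|}\,\hat p(S),\qquad\hat p(S)=\E\Big[p(x,y)\prod_{j\in S}x_jy_j\Big],
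\end{align*}
where $\E$ refers to independent uniform strings. The derivative of $\Tr[O\Lambda(\tau_s^{\otimes n})]$ in $s$ is $4/\kappa$ times an average over $J$ of $P'(0)$. Integrating in $s$ and maximizing over $O$, we see that it suffices to prove $|P'(0)|\le8(c+1)$ in general, and $|P'(0)|\le2\sqrt c$ in the one-way case.

\subsection{The two-way case.}

We use the Yao-Kremer decomposition and polynomial approximation, in the manner of Razborov \cite{razborov}. Purify the shared state to a vector $\Xi$, and dilate all local operations to isometries. The transfer of one qubit is a sum of two tensor products of contractions. The final vector is therefore a sum of at most $2^c$ terms $[K_w(x)\otimes L_w(y)]\Xi$, where $K_w$ and $L_w$ are contractions. So $p(x,y)$ is a sum of at most $4^c$ inner products
\begin{align*}
\big\<(K_w^\dag K_{w'}\otimes I)\,\Xi\;\big|\;(I\otimes L_{w'}^\dag OL_w)\,\Xi\big\> .
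\end{align*}
The first vector depends only on $x$, the second only on $y$, and both have norm at most one. Parseval's identity and the Cauchy-Schwarz inequality give $\sum_S|\hat p(S)|\le4^c$.

Truncate $P$ at degree $2c+1$. On $[-1/2,1/2]$ this changes $P$ by at most $1/4$, so the truncated polynomial is bounded by $2$ there. It has the same derivative at zero. Bernstein's inequality gives $|P'(0)|\le4(2c+1)$.

\subsection{The one-way case.}

This is a random-access-code argument \cite{nayak}. Let $\omega_x$ be the state of the system $M$ formed by Alice's message and Bob's part of the shared state. Then $p(x,y)=\Tr[O_y\omega_x]$ for some effects $O_y$. Put $\omega=\E\,\omega_x$ and $B_j=\E[y_jO_y]$. By Parseval's identity, $\sum_jB_j^2\le I$.

Let $o_j$ be the outcome of measuring $B_j$ on $\omega_x$. The Cauchy-Schwarz, Pinsker, and Holevo inequalities give, with information in nats,
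\begin{align*}
\big|\E\,x_j\Tr[B_j\omega_x]\big|=\big|\E[o_j\,\E(x_j|o_j)]\big|\le\sqrt{\Tr[\omega B_j^2]}\,\sqrt{2I(x_j:M)} .
\end{align*}
The bits $x_j$ are independent, and Bob's part of the shared state is independent of $x$. Hence $\sum_jI(x_j:M)\le I(x:M)\le2c\ln2$. Summing over $j$ and using Cauchy-Schwarz again, we get $|P'(0)|\le\sqrt{4c\ln2}\le2\sqrt c$. \qed

\section{Optimality for the full model.}

\subsection{Proof of Theorem \ref{thm:full}(b).}

Take $\rho=I/D$, an elementary correlation $Z$, and an integer $M$. For large $n$, consider the $M$ states $\rho+jMZ/\sqrt n$, with $j=0,\dots,M-1$. Measuring $Z$ on each of $n$ copies and averaging gives a variable with mean $4jM/\sqrt n$ and variance at most $1/n$. By Chebyshev's inequality, this identifies $j$ with error probability at most $1/(4M^2)$.

Apply the same measurement to the output of the protocol, and average the success probability over $j$. On the fixed state $\Lambda(\rho^{\otimes n})$ that average equals $1/M$. Lemma~\ref{lem:blind} therefore gives
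\begin{align*}
1-\epsilon-\frac1{4M^2}\le\frac1M+\frac{32DM^2(c+1)}{\sqrt n}.
\end{align*}
The choice $M=\lceil4/(1-\epsilon)\rceil$ proves $c=\Omega(\sqrt n)$. \qed

\subsection{Proof of Theorem \ref{thm:full}(c).}

Fix a sender, who transmits $c$ qubits, and write $d=d_i$ and $d'=D/d\ge2$. Let $\map E$ be the channel from her $n$ systems to the system $M$ formed by her message and the other parties' share of the prior entanglement. The protocol is $\map E\otimes{\rm id}$ followed by another channel. Put $\omega=\map E(I/d^n)$.

For Hermitian $Y$ supported in the support of a state $\tau$, let $\|Y\|_\tau^2=\Tr[\tau^{-1/2}Y\tau^{-1/2}Y]$. This quantity does not increase when the same channel is applied to $Y$ and $\tau$ \cite{monotone}. By Cauchy-Schwarz, every Hermitian $O$ satisfies
\begin{align}\label{var}
\|Y\|_\tau^2\ge2\Tr[OY]-\Tr[O^2\tau].
\end{align}

Let $a$ and $a'$ be traceless Hermitian operators on $A_i$ and on the rest of a copy, with $\Tr a^2=d$ and $\Tr a'^2=d'$. For $n\ge D$, define
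\begin{align*}
L=\left(I+\frac{a\otimes a'}{\sqrt n}\right)^{\otimes n}\ge0,\qquad\beta=\frac{I}{D^n},\qquad\alpha=L\beta .
\end{align*}
Let $a_S$ be the product of the operators $a$ at the positions in $S$, and put $p_S(a)=\|\map E(a_S/d^n)\|_\omega^2$. Monotonicity gives $p_S(a)\le1$. The corresponding operators $a'_S$ are mutually orthogonal, so
\begin{align}\label{upper}
\|\Lambda(\alpha)\|^2_{\Lambda(\beta)}\le\sum_Sn^{-|S|}p_S(a)\le\left(1+\frac1n\right)^n-\frac1n\sum_j\big[1-p_{\{j\}}(a)\big].
\end{align}

For a lower bound, note that $\Tr[\beta L^2]=(1+1/n)^n$. Since $\|a\otimes a'\|\le\sqrt D\le\sqrt n$, also $\Tr[\beta L^3]\le(1+4/n)^n\le e^4$. Use Eq.~(\ref{var}) with $O=\min\{L,T\}$ and $T=\epsilon^{-1/3}$. As $(L-O)^2\le L^3/T$, and the protocol has error at most $\epsilon$ on $\alpha$ and $\beta$,
\begin{align*}
\|\Lambda(\alpha)\|^2_{\Lambda(\beta)}\ge\Tr[\beta L^2]-\Tr[\beta(L-O)^2]-2\epsilon T-\epsilon T^2\ge\left(1+\frac1n\right)^n-60\,\epsilon^{1/3}.
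\end{align*}
Together with Eq.~(\ref{upper}), this shows that the average of $p_{\{j\}}(a)$ over $j$ is at least $1-60\epsilon^{1/3}$, for every $a$.

The Petz map $\map P(Y)=d^{-n}\map E^\dag(\omega^{-1/2}Y\omega^{-1/2})$ is a channel on the support of $\omega$, and
\begin{align*}
\Tr\big[a_{\{j\}}\,\map P\circ\map E(a_{\{j\}}/d^n)\big]=p_{\{j\}}(a).
\end{align*}
Feed $\map P\circ\map E$ with halves of $n$ maximally entangled states, whose other halves are $R_1,\dots,R_n$. The $j$-th output and $R_j$ pass the test for the maximally entangled state with probability
\begin{align*}
F_j=\frac1{d^2}\Big[1+\sum_ap_{\{j\}}(a)\Big],
\end{align*}
where $a$ runs over an orthogonal basis of traceless Hermitian operators, normalized as above. The average $F$ of the $F_j$ is thus at least $1-60\epsilon^{1/3}$.

The product of the two marginals passes the same test with probability $1/d^2$. Data processing gives $I(R_j:M)\ge2F_j\log d-h(F_j)$, where $h$ is the binary entropy and information is in bits. The $R_j$ are independent of each other and of the prior entanglement, so
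\begin{align*}
2c\ge I(R_1\dots R_n:M)\ge\sum_jI(R_j:M)\ge n\,[2F\log d-h(F)] .
\end{align*}
Since $F\ge1-60\epsilon^{1/3}$, the claim follows. \qed

\section{Proof of Lemma \ref{lem:rigid}.}

We omit the index $n$ on states and channels. On the Hilbert-Schmidt space, let $\Omega=\beta^{1/2}$ and $\Delta(Y)=\alpha Y\beta^{-1}$. Let $\mu_n$ be the spectral measure of $\Delta$ in the vector $\Omega$. It is a probability measure on $(0,\infty)$, with
\begin{align*}
\int z^2\,\dd\mu_n=\Tr[\alpha^2\beta^{-1}],\qquad\int z^{-1}\dd\mu_n=\Tr[\beta^2\alpha^{-1}].
\end{align*}
These moments are bounded, so the sequence is tight. It suffices to prove the lemma along subsequences on which $\mu_n$ converges weakly to a probability measure $\mu$ on $(0,\infty)$. Integrals of continuous functions bounded by a multiple of $1+z$ then converge, and $\int z^2\dd\mu<\infty$.

Let $\mathsf F$ be the space of functions $\varphi(z)=\int z^{it}\dd m(t)$, with $m$ a finite complex measure. It contains the smooth functions with compact support in $(0,\infty)$. The operators $X_\varphi=\int\alpha^{it}\beta^{-it}\dd m(t)$ are bounded uniformly in $n$ and satisfy $X_\varphi\Omega=\varphi(\Delta)\Omega$. Define a seminorm on $\mathsf F$ by
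\begin{align*}
\mathcal N(\varphi)=\limsup_n\big\|[\Lambda^\dag(X_\varphi)-X_\varphi]\,\Omega\big\|_2 .
\end{align*}
The Kadison-Schwarz inequality gives
\begin{align*}
\|\Lambda^\dag(X_\varphi)\Omega\|_2^2\le\Tr[\Lambda(\beta)X_\varphi^\dag X_\varphi]=\|X_\varphi\Omega\|_2^2+o(1).
\end{align*}
Thus $\mathcal N(\varphi)\le2\|\varphi\|_{L^2(\mu)}$, and $\mathcal N$ extends to a continuous seminorm on $L^2(\mu)$. We show that it vanishes.

For $s>0$, put $h_s(z)=z/(s+z)$, and consider the functional appearing in Kosaki's variational formula \cite{kosaki},
\begin{align*}
\mathcal K_s(X)=s\Tr[\beta X^\dag X]+\Tr[\alpha(I-X)(I-X)^\dag].
\end{align*}
It equals $s\|X\Omega\|_2^2+\|\Delta^{1/2}(\Omega-X\Omega)\|_2^2$. Completing the square,
\begin{align*}
\mathcal K_s(X)=\big\|(s+\Delta)^{1/2}[X\Omega-h_s(\Delta)\Omega]\big\|_2^2+\text{a term independent of }X .
\end{align*}
Unitality of $\Lambda^\dag$, the Kadison-Schwarz inequality, and the two hypotheses on $\Lambda$ imply $\mathcal K_s(\Lambda^\dag(X_\varphi))\le\mathcal K_s(X_\varphi)+o(1)$. Hence
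\begin{align*}
s\,\big\|\Lambda^\dag(X_\varphi)\Omega-h_s(\Delta)\Omega\big\|_2^2\le\int(s+z)\,|\varphi-h_s|^2\,\dd\mu+o(1).
\end{align*}
The triangle inequality then gives $\mathcal N(\varphi)^2\le4\int(1+z/s)|\varphi-h_s|^2\dd\mu$. Letting $\varphi\to h_s$ in $L^2((1+z)\mu)$, we obtain $\mathcal N(h_s)=0$.

The functions $h_s$ span a dense subspace of $L^2(\mu)$. Indeed, if $\chi$ is orthogonal to all of them, the finite measure $z\bar\chi\,\dd\mu$ has vanishing Stieltjes transform, and so $\chi=0$. Therefore $\mathcal N=0$. The choice $\varphi(z)=z^{it}$ proves the lemma. \qed

\section{Optimality for families of full-rank states.}

It remains to prove the lower bounds in Theorem~\ref{thm:family}(ii). For a point $\theta$, a direction $v$, and a real $t$, consider the Hermitian operator
\begin{align*}
H=-i\,(\partial_v\rho_\theta^{it})\,\rho_\theta^{-it}.
\end{align*}
Suppose that every such $H$ is a sum of single-site operators. Along a smooth path $\theta(x)$, the unitary $u(x)=\rho_{\theta(x)}^{it}\rho_{\theta(0)}^{-it}$ solves $u'=iH(x)u$ with $u(0)=I$, and hence remains a tensor product. By connectedness, the family is then in case (i).

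In case (ii), we can therefore fix $\theta,v,t$ for which $H$ is not a sum of single-site operators. Its expansion in products of identities and traceless operators contains a term with at least two traceless factors. One of them belongs to a sender. Traceless Hermitian operators are spanned by differences of mutually orthogonal rank-one projectors, so some elementary correlation $Z$ has $\Tr[ZH]\ne0$. Put $s=\pi/\Tr[ZH]$ and $\rho=\rho_\theta$.

Suppose that one of the two lower bounds fails for every $\epsilon_0>0$. Then, along a sequence $n\to\infty$, there are protocols $\Lambda_n$ with vanishing error that either have cost $o(\sqrt n)$, or are one-way and have cost $o(n)$. Define
\begin{align*}
\alpha_n=\rho_{\theta+v/\sqrt n}^{\otimes n},\qquad\beta_n=\rho^{\otimes n},\qquad\tau_n=(\rho+sZ/\sqrt n)^{\otimes n}.
\end{align*}
For full-rank states, $\Tr[\rho_1^2\rho_2^{-1}]=1+\Tr[(\rho_1-\rho_2)^2\rho_2^{-1}]$. Hence $\Tr[\alpha_n^2\beta_n^{-1}]$, $\Tr[\beta_n^2\alpha_n^{-1}]$, and $\Tr[\tau_n^2\beta_n^{-1}]$ are all of the form $[1+O(1/n)]^n$, and are bounded. With $U_n=\alpha_n^{it}\beta_n^{-it}$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:rigid} give
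\begin{align*}
\big|\Tr[U_n\Lambda_n(\tau_n)]-\Tr[U_n\tau_n]\big|\le\big\|[\Lambda_n^\dag(U_n)-U_n]\beta_n^{1/2}\big\|_2\sqrt{\Tr[\tau_n^2\beta_n^{-1}]}\to0 .
\end{align*}
By Lemma~\ref{lem:blind}, $\|\Lambda_n(\tau_n)-\Lambda_n(\beta_n)\|_1\to0$. By assumption, $\|\Lambda_n(\beta_n)-\beta_n\|_1\to0$. Together these imply
\begin{align}\label{contra}
\Tr[U_n\tau_n]-\Tr[U_n\beta_n]\to0 .
\end{align}

On the other hand, $U_n=u_n^{\otimes n}$, where $u_n$ is unitary and $u_n=I+iH/\sqrt n+o(1/\sqrt n)$. We have
\begin{align*}
{\rm Re}\Tr[\rho u_n]=1-\tfrac12\|(u_n-I)\rho^{1/2}\|_2^2=1-O(1/n),
\end{align*}
so $|\Tr[U_n\beta_n]|$ stays bounded away from zero. Since $\Tr Z=0$,
\begin{align*}
\frac{\Tr[U_n\tau_n]}{\Tr[U_n\beta_n]}=\left[1+\frac{is\Tr[ZH]+o(1)}{n}\right]^n\to e^{i\pi}=-1 .
\end{align*}
This contradicts Eq.~(\ref{contra}) and completes the proof of Theorem~\ref{thm:family}. \qed

\end{document}
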